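# The trade-off between computing time and sample size for regression trees

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Suppose that the conditional probability of a binary label given $p$ features is a tree with $k$ leaves, the law of the features being arbitrary. For every $d\ge C\log k$ we construct a progressive estimator which spends $N^{3/2}(Cp\log N)^d$ operations on $N$ examples and has Kullback–Leibler risk at most $(k\log N)^{Cd}e^{Ck/d^2}\sqrt{\log p/N}$. Statistical query algorithms cannot avoid the exponential factor: if $p\ge4k^4$ and $d\le k/2$, reaching risk $k^{-d}/2$ takes either cost $p^{\Omega(d)}$ or precision $e^{-\Omega(k/d^2)}$. It follows that, when $p$ exceeds a suitable power of $k$, the optimal exponent of $p$ among statistical query algorithms polynomial in the inverse risk is of order $\log k+(k/\log p)^{1/3}$. Both bounds come from theorems on general partition models. For unrestricted algorithms we obtain a nearly matching lower bound in a narrower range, assuming that learning parity with noise is hard.

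RÉSUMÉ. – Nous étudions le compromis entre temps de calcul et taille d'échantillon pour un arbre de régression bien spécifié, la loi des covariables étant quelconque. Nous construisons un estimateur progressif et démontrons, en grande dimension et pour un risque petit, des minorations correspondantes dans le modèle des requêtes statistiques. Une version plus restreinte vaut pour tout algorithme, sous une hypothèse de complexité.

## 1. INTRODUCTION

Blanchard [5] adapted the progressive mixture of Catoni and Barron to regression trees. If the true conditional distribution is a tree with $k$ leaves splitting on thresholds of $p$ features, his estimator has Kullback–Leibler risk $O(k\log(pN)/N)$, whatever the law of the features. It is a sum over all trees. He computes this sum exactly when the question at each node is prescribed, and proposes a Metropolis approximation when the questions must be chosen. This leaves open what a limited amount of computation can achieve.

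Our aim is to answer this for a well-specified tree and an arbitrary design. In outline, the answer is

$$\text{computing time } p^{\Theta(d)}\quad\longleftrightarrow\quad\text{sample size } \exp\Theta(k/d^2).$$

More precisely, put

$$\Delta=\log k+\Big(\frac{k}{\log p}\Big)^{1/3}.$$

For $p\ge4k^4$, $C\Delta\le d\le(k/\log k)^{1/3}$ and target risk $k^{-d}/2$, we prove both directions of this correspondence in the statistical query model, where precision plays the part of sample size. At that risk the exact mixture needs only $k^{O(d)}\log p$ examples. The smallest possible exponent of $p$ is of order $\Delta$. The upper bound is attained by an explicit estimator, which also handles real features and exchangeable designs.

Earlier algorithms with an exponent logarithmic in $k$ need additional assumptions. Ehrenfeucht and Haussler [12] treat noiseless labels. Chen and Moitra [9] and Blanc, Lange and Tan [4] allow noise, but take the uniform design. Kearns and Schapire [18] allow any design for lists whose probabilities are suitably ordered. Without such assumptions, the best exponent of $p$ known to us comes from polynomial regression [16]; it is at least of order $\sqrt k$ and grows as the target risk $\varepsilon$ decreases. Diakonikolas, Kane and Ren [11] learn disjunctions agnostically in time $2^{\tilde O(p^{1/3}\log(1/\varepsilon))}$, which is not a fixed polynomial in $1/\varepsilon$.

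On the negative side, parities give the classical exponent $\log k$ for statistical queries, and Vardi [24] derives hardness of noiseless trees from a lattice assumption. Tan, Klusowski and Balasubramanian [23] study the limits of greedy tree growing. Our lower bounds show that noise at the leaves raises the exponent to a power of $k$.

The paper is organized as follows. Section 2 constructs the estimator for general partition models and bounds its risk by a quantity defined through polynomials. Section 3 evaluates this quantity for trees. Section 4 shows that the same quantity gives lower bounds for statistical queries, and contains the main result, Theorem 4. Section 5 deals with unrestricted algorithms. Section 6 discusses the results and their limits.

Throughout, $C$ and $c$ are positive universal constants whose values may change, and $\log$ is the natural logarithm.

## 2. A PROGRESSIVE ESTIMATOR FOR PARTITION MODELS

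Features lie in $\mathbb R^p$, with $p\ge2$, and labels in $\{0,1\}$. A *question* is a function equal to $+1$ if $x^j\ge a$ and to $-1$ otherwise, for some $j$ and $a$. Let $\Pi$ be a partition of $\{-1,1\}^K$ into $k$ nonempty cells. We call $f:\mathbb R^p\to[0,1]$ a *$\Pi$-function* if, for some questions $q_1,\dots,q_K$, the value $f(x)$ depends only on the cell containing $q(x)=(q_1(x),\dots,q_K(x))$.

We assume that $X_1,\dots,X_{N+1}$ are exchangeable and that, given them, the labels $Y_i$ are independent Bernoulli variables with parameters $f(X_i)$. An estimator sees everything except $Y_{N+1}$. Its risk is

$$E\,H\big(f(X_{N+1}),\hat f(X_{N+1})\big),$$

where $H$ is the Kullback–Leibler divergence between Bernoulli laws.

A *sign pattern* is a function $g:\{-1,1\}^K\to\{-1,1\}$ that is constant on each cell. Define

$$W_d(\Pi)=\max_g\ \min\big\{\|P\|_\infty:\ \deg P\le d,\ gP\ge1\text{ on }\{-1,1\}^K\big\},$$

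where $P$ is a real polynomial, the norm is taken on the cube, and $\min\emptyset=\infty$. This quantity is nonincreasing in $d$.

Our estimator is a Cesàro mean of sequential forecasts. Its exponential weights are placed on simple tests of the forecasts, and not on models. The forecasting rule is that of online multicalibration [14, 15]. As in [5], the tests depend symmetrically on all $N+1$ feature vectors.

Fix $d\ge1$ and $N\ge16$. Put $m=\lceil\sqrt N\rceil$, $G=\{1/m,\dots,1-1/m\}$ and $\lambda=\lceil\log_2(N+1)\rceil$. For a sample point $x$, write its rank $\#\{i\le N+1:X_i^j<x^j\}$ in coordinate $j$ with $\lambda$ binary digits. A *slab* is specified by a coordinate and a prefix, possibly empty, of these digits. A *box* is the intersection of a $d$-tuple of slabs. The tests are the functions

$$\varphi(x,h)=\pm\mathbf 1\{x\in B\}\,\mathbf 1\{h\le h_0\},\qquad B\text{ a box},\ h_0\in G.$$

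They form a family $\Phi$ with $|\Phi|\le2m(4p(N+1))^d$.

Let $\eta=\sqrt{2\log|\Phi|/N}$. At step $t=1,\dots,N$, let $w_t$ be the probability on $\Phi$ proportional to $\exp(\eta\sum_{s<t}r_s(\varphi))$, with $r_s$ defined in (1) below. Put $F_t=\sum_\varphi w_t(\varphi)\varphi$. Define a probability $\nu_t(\cdot\mid x)$ on $G$ by the first rule that applies:

- If $F_t(x,1/m)\le0$, put all the mass at $1/m$.
- If $F_t(x,1-1/m)\ge0$, put all the mass at $1-1/m$.
- Otherwise take the first $h$ with $F_t(x,h)>0\ge F_t(x,h+1/m)$, and share the mass between these two points so that $F_t(x,\cdot)$ has mean zero.

Finally set

$$r_t(\varphi)=\sum_h\nu_t(h\mid X_t)\,\varphi(X_t,h)(Y_t-h),\qquad \hat f(x)=\frac1N\sum_{t=1}^N\sum_h h\,\nu_t(h\mid x).\tag{1}$$

The only tuning parameter is $d$.

THEOREM 1. – *For every partition $\Pi$ and every $\Pi$-function $f$, the risk of $\hat f$ is at most*

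$$Ck\,(K+1)^{d/2}(2\lambda+1)^d\,W_d(\Pi)\,\log N\,\sqrt{\frac{d\log(pN)}N}.$$

*Computing $\hat f(X_{N+1})$ takes at most $N^{3/2}(Cp\log N)^d$ arithmetic operations and dictionary accesses.*

*Proof.* – In each of the three cases defining $\nu_t$, and for both values of $y$,

$$\sum_h\nu_t(h\mid x)F_t(x,h)(y-h)\le1/m.\tag{2}$$

This is immediate in the first two cases, as $|F_t|\le1$. In the third, the mean of $F_t$ vanishes and the two values of $y-h$ differ by $1/m$.

Thus $\sum_\varphi w_t(\varphi)r_t(\varphi)\le1/m$. Since $|r_t|\le1$, Hoeffding's lemma shows that $\log\sum_\varphi\exp(\eta\sum_{s\le t}r_s(\varphi))$ increases by at most $\eta/m+\eta^2/2$ at each step. Hence, for every sample,

$$\max_{\varphi\in\Phi}\frac1N\sum_tr_t(\varphi)\le e_N:=\frac1m+\sqrt{\frac{2\log|\Phi|}N}.\tag{3}$$

Assume that $W_d=W_d(\Pi)$ is finite. For $h\in G$, let $g_h$ be $+1$ on the cells whose value exceeds $h$, and $-1$ on the others. The grid splits into at most $k+1$ intervals on which $g_h$ does not change. Choose an optimal polynomial $P_h$ for $g_h$, the same throughout each interval, and put $\Psi(x,h)=P_h(q(x))$. Then

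$$\Psi(x,h)\,(f(x)-h)\ge|f(x)-h|.\tag{4}$$

We now expand $\Psi$ in tests. By Parseval and Cauchy–Schwarz, the multilinear coefficients of $P_h$ have $\ell^1$ norm at most $(K+1)^{d/2}W_d$. On the sample, a set $\{x^j<a\}$ is an initial segment of ranks, hence a disjoint union of at most $\lambda$ slabs. So each question is a combination of slab indicators of $\ell^1$ norm at most $2\lambda+1$. An interval of $G$ is a difference of two initial segments. Therefore, on the sample, $\Psi$ is a combination of tests of $\ell^1$ norm at most

$$A=2(k+1)(K+1)^{d/2}(2\lambda+1)^dW_d.$$

By (3) and linearity, $N^{-1}\sum_tr_t(\Psi)\le Ae_N$.

Take expectations. Conditionally on all the features and the earlier labels, $Y_t$ has mean $f(X_t)$. So (4) gives

$$\frac1N\sum_tE\sum_h\nu_t(h\mid X_t)\,|f(X_t)-h|\le Ae_N.$$

The kernel $\nu_t$ depends only on the first $t-1$ examples and on the unordered collection of features. Exchanging the indices $t$ and $N+1$ therefore replaces $X_t$ by $X_{N+1}$ in the $t$th term. By convexity, $E|f-\hat f|(X_{N+1})\le Ae_N$.

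It remains to pass to $H$. Let $b\in[1/m,1-1/m]$ and $a\ge b$. Convexity in $a$ gives

$$H(a,b)\le\frac{a-b}{1-b}\log\frac1b\le2|a-b|\log m,\tag{5}$$

because $\log(1/b)/(1-b)$ is decreasing. The case $a<b$ is symmetric. This proves the risk bound.

As for the cost, $\nu_t$ does not depend on the normalizing constant of $w_t$. Step $t$ reads or changes only the weights of tests whose box contains $X_t$ or $X_{N+1}$. There are at most $4m(p(\lambda+1))^d$ of these, and cumulative sums give all the required values of $F_t$. □

## 3. APPLICATION TO TREE MODELS

A binary tree with $k$ leaves defines a partition of $\{-1,1\}^{k-1}$: give each internal node its own variable, and group the points according to the leaf they reach. The associated $\Pi$-functions are the regression trees of that shape. A *list* is a tree in which every internal node has a leaf as a child.

THEOREM 2. – *Let $k\ge2$ and $d\ge1$.*

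(i) *For every tree with at most $k$ leaves and every $d\ge C\log k$, we have $W_d\le4\exp(Ck/d^2)$.*

(ii) *For a list with $k$ leaves, $W_d\ge2^{\lfloor(k-1)/(8d^2)\rfloor}$.*

(iii) *For the balanced tree of depth $d$, $W_{d-1}=\infty$.*

Part (ii) is essentially Beigel's theorem [3], and (iii) is classical. Part (i) follows the block construction of Klivans and Servedio [19] (see also [20]), combined with Blum's ordering of the leaves [6].

We need two lemmas. The first is a published result.

LEMMA 1. – *Consider a tree with $L$ leaves, and let $\ell(v)$ be the leaf reached by $v$. There are polynomials $\pi_\ell$ of degree at most $C\sqrt L$ such that, on the cube, $\pi_\ell\ge0$, $\sum_\ell\pi_\ell\le1$ and $\pi_{\ell(v)}(v)\ge2/3$.*

Indeed, by [10, Corollary 1.7], a quantum algorithm with $O(\sqrt L)$ queries outputs $\ell(v)$ with probability at least $2/3$. By [2], its output probabilities are polynomials of degree at most twice the number of queries.

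The second lemma uses interpolation at squares, as in [22].

LEMMA 2. – *There are reals $\gamma_0>0$ and $\gamma_1,\dots,\gamma_d$, with $\sum_{i\ge1}|\gamma_i|<1/2$, such that every univariate polynomial $u$ of degree at most $d$ satisfies*

$$u(0)=\gamma_0u(1)+\sum_{i=1}^d\gamma_i\,u(8i^2).$$

*Proof.* – Lagrange's formula gives $\gamma_0=\prod_i8i^2/(8i^2-1)$ and

$$|\gamma_i|=\frac1{8i^2-1}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac1{8i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{7i^2}.$$

The sum is less than $\pi^2/21<1/2$. □

*Proof of Theorem 2.* – (i) Draw the tree so that the left child of each node has no more leaves than the right child. A path from the root then turns left at most $\log_2k$ times. Let $T_\ell(v)$ be the indicator that $v$ goes left at every node where the path to $\ell$ does. It has degree at most $\log_2k$, and $T_{\ell(v)}(v)=1$. If $\ell$ is to the left of $\ell(v)$, then $T_\ell(v)=0$, as one sees at their last common ancestor.

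Fix a sign pattern $g$, with value $g_\ell$ at leaf $\ell$. Cut the leaves, from left to right, into $J\le\lceil k/L\rceil$ intervals $I_1,\dots,I_J$ of length at most $L$. For each $j$, keep only the paths leading to $I_j$ and contract the nodes left with one child. The resulting tree sends $v$ to $\ell(v)$ whenever $\ell(v)\in I_j$. Apply Lemma 1 to it and put

$$R_j=3\sum_{\ell\in I_j}g_\ell\,\pi_\ell\,T_\ell.$$

Then $|R_j|\le3$ everywhere. If $\ell(v)\in I_j$, then $gR_j(v)\ge3(2/3-1/3)=1$. If $\ell(v)$ is to the right of $I_j$, then $R_j(v)=0$.

Let $P=\sum_j4^{J-j}R_j$. If $\ell(v)\in I_j$, then

$$gP(v)\ge4^{J-j}-3\sum_{i>j}4^{J-i}=1.$$

Moreover $\|P\|_\infty\le4^J$ and $\deg P\le C\sqrt L+\log_2k$. It suffices to take $L=\lfloor cd^2\rfloor$.

(ii) Call a variable *on* if it sends the point to the leaf hanging from its node. Form $J=\lfloor(k-1)/(8d^2)\rfloor$ groups of $8d^2$ consecutive nodes, numbered $J,\dots,1$ from the root downwards. Give sign $(-1)^j$ to the leaves hanging from group $j$, and $+1$ to the remaining leaves. Let $gP\ge1$, with $\deg P\le d$.

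We claim that for each $j\le J$ there is a point $v_j$, with no variable on outside groups $1,\dots,j$, such that $(-1)^jP(v_j)\ge2^j$. For $v_0$ take all variables off. Given $v_j$, let $u(i)$ be the mean of $(-1)^jP$ after $i$ randomly chosen variables of group $j+1$ are switched on. This is a polynomial of degree at most $d$ in $i$, negative for $i=1,\dots,8d^2$. By Lemma 2,

$$2^j\le u(0)\le\tfrac12\max_{i\ge1}|u(8i^2)|.$$

One of the points being averaged can therefore serve as $v_{j+1}$.

(iii) Give each leaf the product of the answers leading to it, and identify the variables of equal depth. The sign pattern becomes the parity of $d$ variables. It is orthogonal to every polynomial of lower degree, so $gP\ge1$ is impossible. □

COROLLARY 1. – *If $f$ is a regression tree with at most $k$ leaves, $k\ge2$ and $d\ge C\log k$, then the risk of $\hat f$ is at most*

$$(k\log N)^{Cd}\,\exp(Ck/d^2)\,\sqrt{\frac{\log p}N}.$$

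*If $p\ge k$, any risk $\varepsilon\in(0,1)$ is reached with $p^{C\Delta}\varepsilon^{-3}$ examples and $p^{C\Delta}\varepsilon^{-6}$ operations.*

*Proof.* – The first statement combines Theorems 1 and 2. For the second, take $d=\lceil C\Delta\rceil$, so that $k/d^2\le d\log p$ and $d\le Ck$. The inequality $(\log N)^b\le(6b)^bN^{1/6}$ then bounds the risk by $p^{C\Delta}N^{-1/3}$ and the cost by $p^{C\Delta}N^2$. □

## 4. MATCHING BOUNDS FOR STATISTICAL QUERIES

From now on the examples are i.i.d. and the features lie in $\{-1,1\}^p$. We write $\bar y=2y-1$.

A *statistical query estimator* [17] chooses, adaptively and possibly at random, $Q\ge1$ functions $\phi(x,y)$ with values in $[-1,1]$. For each one it receives a number within $\tau\in(0,1]$ of $E\phi(X,Y)$. It then outputs $\hat f$. Its risk bound must hold for all admissible answers and all laws of $X$. Answering a query by an empirical mean takes about $\tau^{-2}$ examples. We call $1/\tau$ the *precision* and $Q/\tau$ the *cost*.

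Given $\Pi$, let $\Pi^{+d}$ be the following partition of the points $(u,v)\in\{-1,1\}^d\times\{-1,1\}^K$. One cell is $\{u\ne\mathbf 1\}$, where $\mathbf 1=(1,\dots,1)$, and the set $\{u=\mathbf 1\}$ is divided according to $\Pi$. For a tree, this amounts to placing $d$ nodes above the root, whose $d$ new leaves share one value.

THEOREM 3. – *Let $\Pi$ be a partition of $\{-1,1\}^K$ into $k\ge2$ cells, and let $d\ge1$.*

(i) *Let $A\ge2(k+1)(4K+4)^{d/2}W_d(\Pi)$ be finite, and let $0<\varepsilon<1$. An estimator depending only on $p,d,A,\varepsilon$ has risk at most $\varepsilon$ for all $\Pi$-functions, with*

$$1/\tau=\lceil(8A/\varepsilon)^2\rceil,\qquad Q\le12(2p+1)^{2d}\tau^{-4}.$$

(ii) *Let $p\ge4(K+d)^4$. An estimator with risk at most $\frac12(2K+2)^{-d}$ for all $\Pi^{+d}$-functions satisfies*

$$Q/\tau\ge p^{d/4}/16\qquad\text{or}\qquad1/\tau\ge W_{d-1}(\Pi)/2.$$

*Proof.* – (i) Run the procedure of Section 2 with $m=1/\tau$, for $N=\lceil2m^2\log|\Phi|\rceil$ steps. As boxes take the conjunctions of at most $d$ conditions $x^j=\pm1$, so that $|\Phi|\le2m(2p+1)^d$. Replace $r_t(\varphi)$ by the answer, clipped to $[-1,1]$, to the query

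$$(x,y)\mapsto\sum_h\nu_t(h\mid x)\varphi(x,h)(y-h).$$

This makes $N|\Phi|\le3m^2|\Phi|^2$ queries.

By (2), the $w_t$-mean of the answers is at most $2/m$. The argument for (3) bounds the time average of the answers for each $\varphi$ by $3/m$, and hence that of the true expectations by $4/m$. A monomial of degree at most $d$ is a signed sum of at most $2^d$ boxes, so $\Psi$ has $\ell^1$ norm at most $A$. By (4) and (5), the risk is at most $8A\log m/m\le8A/\sqrt m\le\varepsilon$.

(ii) Put $W=W_{d-1}(\Pi)$, and let $g$ be a sign pattern attaining it. The maximum of $\min_v gP(v)$ over polynomials of degree less than $d$ with $\|P\|_\infty\le1$ equals $1/W$. By the minimax theorem, there is a probability density $\mu$, relative to the uniform law, such that all Fourier coefficients of $g\mu$ of degree less than $d$ are at most $1/W$ in modulus.

Write $F_<$ for the part of a function $F$ of degree less than $d$, and put $\delta=(K+1)^{1-d}$. Counting monomials gives

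$$\delta|\mu_<|\le1,\qquad\delta|(g\mu)_<|\le1/W.$$

The design $\mu$ may reveal which coordinates matter. We conceal it by adding mass where the label is pure noise. Let $\chi(u)=u_1\cdots u_d$ and, for $\sigma=\pm1$,

$$\rho_\sigma(u,v,y)=\delta\mu(v)+(1-\chi(u))(1-\delta\mu_<(v))+\sigma\delta\,\bar y\,\mathbf 1\{u=\mathbf 1\}\,g(v)\mu(v).$$

This function is nonnegative and has mean one under the uniform law, so it is a density. The law of $(u,v)$ does not depend on $\sigma$. If $u\ne\mathbf 1$, the label is a fair coin. If $u=\mathbf 1$, the middle term vanishes and $\bar y=\sigma g(v)$ almost surely. The regression function is thus constant on the cells of $\Pi^{+d}$. The event $\{u=\mathbf 1\}$ has probability

$$\beta=2^{-d}\delta\ge2(2K+2)^{-d}.$$

Write $\rho_\sigma=1+\rho'+\rho''$, with $\rho'=\sigma\delta\bar y\mathbf 1\{u=\mathbf 1\}(g\mu)_<$. Then $|\rho'|\le1/W$, and

$$\rho''=\delta(\mu-\mu_<)-\chi(u)(1-\delta\mu_<)+\sigma\delta\bar y\mathbf 1\{u=\mathbf 1\}\big(g\mu-(g\mu)_<\big).$$

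Every character occurring in $\rho''$ involves at least $d$ of the $n=K+d$ coordinates of $(u,v)$. Its coefficient is also a coefficient of the density $\rho_\sigma$, and so has modulus at most one.

Form $n$ disjoint blocks of $b=\lfloor p/n\rfloor$ features. Choose independent uniform positions $t_1,\dots,t_n$, one in each block. Put $(u,v)$ at these positions and independent uniform signs elsewhere. Denote expectation under this law by $E_{t,\sigma}$, and under the uniform law by $E_0$.

Fix a query $\phi$. For a set $B$ of blocks and $e\in\{0,1\}$, let $\hat\phi(t_B,e)$ be its coefficient on $\bar y^e\prod_{i\in B}x^{t_i}$. Let $s_{B,e}$ be the sum of the squares of these coefficients over the $b^{|B|}$ values of $t_B$. By Parseval, $\sum s_{B,e}\le1$. Since $n/b\le2n^2/p\le p^{-1/2}$, averaging over $t$ gives

$$\operatorname{mean}_t\big|E_0[\phi\rho'']\big|\le\sum_{|B|\ge d,\ e}b^{-|B|/2}s_{B,e}^{1/2}\le\Big(2\sum_{j\ge d}\frac{(n/b)^j}{j!}\Big)^{1/2}\le2p^{-d/4}.$$

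Suppose that both alternatives of the theorem fail. Then $1/W<\tau/2$. By Markov's inequality, for each $\sigma$, the probability over $t$ that $|E_{t,\sigma}\phi-E_0\phi|>\tau$ is at most $4p^{-d/4}/\tau$.

Answer $E_0\phi$ whenever this is admissible, and answer exactly otherwise. Fix the internal randomness of the estimator, and consider the $Q$ queries it makes when all answers are $E_0\phi$. With probability at least $1-8Qp^{-d/4}/\tau>1/2$, all these answers are admissible for both signs. The estimator then returns the same function for $\sigma=1$ and $\sigma=-1$.

On $\{u=\mathbf 1\}$ the two laws have opposite deterministic labels, and $-\log h-\log(1-h)\ge\log4$ for every $h$. The two risks therefore add up to at least $\beta\log4$. The mean risk over $t$ and $\sigma$ is at least $\frac12\beta\log2>\frac12(2K+2)^{-d}$, a contradiction. □

We can now state the main result.

THEOREM 4. – *Let $k\ge4$ and $p\ge4k^4$. Consider statistical query estimators for regression trees with at most $k$ leaves.*

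(a) *For $1\le d\le k/2$, an estimator with risk at most $k^{-d}/2$ satisfies*

$$Q/\tau\ge p^{d/4}/16\qquad\text{or}\qquad1/\tau\ge\tfrac14\,2^{k/(64d^2)}.$$

*This holds even if the risk bound is required only for lists.*

(b) *For $C\Delta\le d\le(k/\log k)^{1/3}$, this risk is attained with*

$$Q/\tau\le p^{Cd}\qquad\text{and}\qquad1/\tau\le\exp(Ck/d^2).$$

(c) *Let $a\ge10$ and $p\ge k^{32a}$. Let $T$ be the infimum of the numbers such that every risk $\varepsilon\in(0,1)$ can be attained at cost $T\varepsilon^{-a}$. Then*

$$p^{c\Delta}\le T\le p^{C\Delta}.$$

*Proof.* – (a) Apply Theorem 3(ii) to a list with $K=\lfloor k/2\rfloor-1\ge k/8$ internal nodes. With the $d$ added nodes it is a list with at most $k$ leaves. Also $2K+2\le k$ and $K+d\le k$. By Theorem 2(ii), $W_{d-1}\ge W_d\ge\frac122^{k/(64d^2)}$.

(b) By Theorem 2(i), we may take $A=k^{Cd}\exp(Ck/d^2)$ in Theorem 3(i). In the stated range, $d\log k\le k/d^2\le d\log p$.

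(c) For the upper bound, use the same $A$ with $d=\lceil C\Delta\rceil$. The cost is at most $12(2p+1)^{2d}\tau^{-5}\le p^{C\Delta}\varepsilon^{-10}$.

For the lower bound, let $d$ be the largest integer such that $d\le\log_2k-1$ or $d^3\le k/(16\log_2p)$. Then $1\le d\le k/2$ and $d\ge c\Delta$. We claim that risk $k^{-d}/2$ costs at least $p^{d/4}/16$. In the first case, apply Theorem 3(ii) to the balanced tree of depth $d$, for which $W_{d-1}=\infty$ and $2K+2\le k$. In the second case, either alternative in (a) implies the claim. Hence

$$T\ge\frac{p^{d/4}}{16\cdot2^ak^{ad}}\ge p^{d/4}k^{-4ad}\ge p^{d/8}.\qquad\square$$

The two halves of Theorem 3 also match for every partition, once the extra cell is added.

COROLLARY 2. – *Let $\Pi$ have at least two cells, let $p\ge64K^4$, and let $D$ be the least integer with $W_D(\Pi)\le p^D$. The optimal cost of reaching risk $\frac12(2K+2)^{-D}$ for all $\Pi^{+D}$-functions lies between $p^{D/4}/16$ and $p^{CD}$.*

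*Proof.* – Since $W_0=\infty$ and $W_K=1$, we have $1\le D\le K$. Also $W_{D-1}>p^{D/2}$. Theorem 3(ii) gives the lower bound.

Polynomials of the form $\mathbf 1\{u=\mathbf 1\}P(v)\pm\mathbf 1\{u\ne\mathbf 1\}$ show that $W_{2D}(\Pi^{+D})\le p^D$. Choose one point in each cell. Polynomials of degree at most $2D$ realize all sign patterns on these points, so the evaluations at them are linearly independent. There are thus at most $(2K+1)^{2D}$ cells, and Theorem 3(i) applies with degree $2D$ and $A=p^{CD}$. □

## 5. A LOWER BOUND FOR UNRESTRICTED ALGORITHMS

A Monte Carlo method reads individual examples, so it need not be a statistical query estimator. To cover such methods we use a reduction.

In the problem $\mathrm{LPN}_n$ (learning parity with noise), one receives independent pairs $(\xi,e)$, with $\xi$ uniform in $\mathbb F_2^n$ and $e=\pm1$. Under the null hypothesis, $e$ is a fair sign independent of $\xi$. Under the alternative, $E[e\mid\xi]=\frac12(-1)^{\langle\xi,s\rangle}$ for a hidden uniform $s\in\mathbb F_2^n$. A test must be correct with probability at least $2/3$ under each hypothesis. The algorithm of [7] takes time $2^{O(n/\log n)}$.

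THEOREM 5. – *There is a constant $C_0$ with the following property. Let $k\ge4$, $d\ge1$, $p\ge4k^4$ and $k\ge C_0d^5\log k$. Suppose that an estimator has risk at most $k^{-C_0d^3}$ for all lists with at most $k$ leaves and all designs. Suppose that it uses $N\le\exp(ck/d^2)$ examples, and time at most $T$ for training and one prediction. Then $\mathrm{LPN}_n$, with $n=d\lfloor\log_2(p/k)\rfloor$, can be solved in expected time $(T+N)\,p^Ck^{Cd^3}$.*

The density used in Section 4 can vanish, which is an obstacle to producing it from noisy parities. We first build an example whose design density is bounded below, at the price of geometrically decreasing leaf values.

Let $L=8d^2$, $J\ge2$, $V=\{0,\dots,J-1\}^L$ and $\alpha=3/4$. The *level* $|v|$ of $v\in V$ is its largest coordinate.

LEMMA 3. – *There is a function $\psi:V\to\mathbb R$, orthogonal to every function of at most $d$ coordinates, such that $\sum_v|\psi(v)|\le36$ and*

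$$\frac1{|V|}\le\frac{\psi(v)}{(-\alpha)^{|v|}}\le7\quad\text{if }|v|\le J-2,\qquad\sum_{|v|=J-1}|\psi(v)|\le8\alpha^{J-1}.$$

*Proof.* – Let $|v|\le J-2$. Let $U_{v,i}$ be the law of the point obtained from $v$ by setting $i$ randomly chosen coordinates to $|v|+1$. The $U_{v,i}$-mean of a function of $d$ coordinates is a polynomial of degree at most $d$ in $i$. Put

$$B_v=\gamma_0U_{v,1}+\sum_{i=1}^d\gamma_iU_{v,8i^2}.$$

By Lemma 2, $\delta_v-B_v$ annihilates all such functions. The signed measure $B_v$ lives on level $|v|+1$ and has total mass one. Its negative part has mass at most $1/2$, so its positive part has mass at most $3/2$.

By induction on the level, define

$$b(v)=\sum_{|v'|=|v|-1}\kappa_{v'}B_{v'}(v),\qquad\kappa_v=b(v)_-+\frac{\alpha^{|v|}}{|V|},$$

and put $\psi=\sum_{|v|\le J-2}(-1)^{|v|}\kappa_v(\delta_v-B_v)$. Orthogonality is clear.

The sums $S_j=\sum_{|v|=j}\kappa_v$ satisfy $S_j\le S_{j-1}/2+\alpha^j$, so $S_j\le3\alpha^j$. On level $j\le J-2$,

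$$(-1)^j\psi(v)=\kappa_v+b(v)=b(v)_++\alpha^j/|V|,$$

and $b(v)_+\le\frac32S_{j-1}\le6\alpha^j$. The top level carries absolute mass at most $2S_{J-2}\le8\alpha^{J-1}$. Finally, $\sum|\psi|\le3\sum_jS_j\le36$. □

*Proof of Theorem 5.* – Let $J=2^w$ be the largest power of two not exceeding $k/(16d^2)$, and identify $V$ with $(\mathbb F_2^w)^L$. Define

$$M(v)=|V|\,\psi(v)/(-\alpha)^{|v|}\ \text{ if }|v|\le J-2,\qquad M(v)=1\ \text{ otherwise}.$$

Then $1\le M\le7|V|$. Let $R$ be the least integer with $(3/2)^R\ge1+14|V|^2$. As $|V|\le k^{8d^2}$, we have $Rd\le Cd^3\log k\le k/2$ if $C_0$ is large. Also $LJ\le k/2$.

*Hidden variables.* We use a hidden vector $z=(u,v)$, where $u\in\mathbb F_2^{Rd}$ consists of $R$ groups of $d$ bits and $v\in V$. Each bit of $u$, and each of the $L$ coordinates of $v$, is called a *site*.

Let $r=\lfloor\log_2(p/k)\rfloor$. Read $s\in\mathbb F_2^{dr}$ as a polynomial of degree less than $d$ over $\mathbb F_{2^r}$. Assign distinct field elements to the sites, and let the *key* of a site be the value of $s$ there. The keys are $\mathbb F_2$-linear in $s$, and any $d$ of them determine $s$. (Codes are used in a related way in [1].) All keys are nonzero except with probability $k2^{-r}\le1/32$, and we assume this below.

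To each bit $z_i$ attach a public vector $a_i\in\mathbb F_2^r$, and set $z_i=\langle a_i,t\rangle$, where $t$ is the key of its site. If $a=(a_i)$ is uniform, so is $z$.

The features are computed from $a$ as follows. For each $u$-site and each candidate key $t\in\mathbb F_2^r$, include the bit that this key would give. For each $v$-site and each candidate key, include the $J$ indicators of the value it would give. This makes at most $k2^r\le p$ binary features, which we pad with constants. Among them are the bits of $u$ and the indicators of the events $\{v_b=j\}$.

For a character $\chi_\omega(z)=(-1)^{\langle\omega,z\rangle}$, define $\Lambda_\omega(a)\in\mathbb F_2^n$ by requiring $\langle\Lambda_\omega(a),s\rangle=\langle\omega,z\rangle$ for all $s$. This is a known linear map. It is onto if $\omega$ involves at least $d$ sites, since a vector $s$ orthogonal to its image has $d$ zero keys and must vanish.

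*Generating an example.* With probability $1/2$ each, we use one of two procedures. Densities are computed under the alternative, relative to the uniform law of $(a,y)$.

The first procedure shapes the design, and its label is a fair coin. Select $v^*\in V$ with probability

$$\pi(v^*)=\frac{2(M(v^*)-1)}{(3/2)^R-1}.$$

These numbers sum to at most one; with the remaining probability, output a uniform $a$. Given $v^*$, draw independent uniform $\nu_1,\dots,\nu_R\in V$. Let $\omega_i$ be the sum of $\nu_i$ and the indicator vector of the $i$th group of $u$. For each $i$, draw pairs $(\xi,e)$ until $e=\chi_{\nu_i}(v^*)$, and call the last vector $\xi_i$.

Now choose $a$ uniformly subject to $\Lambda_{\omega_i}(a)=\xi_i$ for all $i$. The joint map is onto, because each $\omega_i$ has $d$ sites of its own. Writing $\chi_i(u)$ for the parity character of group $i$, the density of $a$ is therefore

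$$\prod_{i=1}^R\Big(1+\tfrac12\chi_i(u)\chi_{\nu_i}(v+v^*)\Big).$$

Averaging over $\nu_i$ replaces $\chi_{\nu_i}(v+v^*)$ by $\mathbf 1\{v=v^*\}$. So on $\{u=0\}$ the first procedure has density

$$1+\big((3/2)^R-1\big)\pi(v)=2M(v)-1.$$

The second procedure supplies the signal. Let $F(z)=\mathbf 1\{u=0\}|V|\psi(v)$, and let $\Gamma=\sum_\omega|\hat F(\omega)|$. By Lemma 3, $1\le\Gamma\le36|V|$, and every character occurring in $F$ involves more than $d$ sites. Draw $\omega$ with probability $|\hat F(\omega)|/\Gamma$, and draw one pair $(\xi,e)$. Choose $a$ uniformly subject to $\Lambda_\omega(a)=\xi$, and set $\bar y=e\operatorname{sign}\hat F(\omega)$. The density is $1+\bar yF(z)/(2\Gamma)$.

In the mixture of the two procedures, the label is a fair coin when $u\ne0$. When $u=0$, the density is $M(v)+\bar y|V|\psi(v)/(4\Gamma)$. Hence, for $u=0$ and $|v|\le J-2$,

$$P(Y=1\mid a)=\frac12+\frac{(-\alpha)^{|v|}}{8\Gamma}.$$

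Replacing the label by a fair coin on the top level changes the law by at most $\alpha^{J-1}$ in total variation. After this change the regression function $f$ is a list. It first inspects the bits of $u$, and then asks whether $v_b=j$, for $j=J-1,\dots,1$ and $b=1,\dots,L$. It has at most $Rd+LJ\le k$ leaves. The event $\{u=0,v=0\}$ alone gives

$$E\big(f-\tfrac12\big)^2\ge\beta:=\frac{2^{-Rd}}{64\cdot36^2\,|V|^3}\ge k^{-C_1d^3},$$

where $C_1$ does not depend on $C_0$. We take $C_0\ge C_1$.

*The test.* Generate $N+1$ examples, run the estimator, and compute on the last example

$$S=(Y-\tfrac12)^2-(Y-\hat f(X))^2\in[-1,1].$$

Under the null hypothesis, both procedures produce fair labels independent of the features, so $ES\le0$. Under the modified alternative, Pinsker's inequality gives

$$ES=E(f-\tfrac12)^2-E(f-\hat f)^2\ge\beta/2.$$

Since $J>k/(32d^2)$, we have $(N+1)\alpha^{J-1}\le\beta/8$ for $c$ small and $C_0$ large. So $ES\ge\beta/4$ under the law actually generated. Comparing the mean of $C\beta^{-2}$ independent copies of $S$ with $\beta/8$ gives the required test.

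The tables of $\psi$ and of its Fourier transform are rational, and take time polynomial in $|V|$ and $k$ to compute. Each example then needs linear algebra of size polynomial in $p$, and $O(R)$ pairs on average. The time bound follows. □

COROLLARY 3. – *Assume that, for some $c_0>0$ and all large $n$, $\mathrm{LPN}_n$ requires expected time $2^{c_0n/\log n}$. Fix $a>0$ and $1<b<5/2$, and let $k=\lfloor(\log p)^b\rfloor$. If an algorithm reaches every risk $\varepsilon$, for all trees with at most $k$ leaves and all designs, in time $p^{D}\varepsilon^{-a}$, then*

$$D=\Omega(\Delta/\log\log p)\qquad\text{as }p\to\infty.$$

*Proof.* – Take $d=\lfloor c'(k/\log p)^{1/3}\rfloor$ with $c'$ small, so that $d$ is of order $\Delta$. We may assume $D\le d$. Since $b<5/2$, we have $d^5\log k=o(k)$ and $d^3\log k=o(n/\log n)$. At risk $k^{-C_0d^3}$ the algorithm therefore reads at most $p^{2d}\le\exp(ck/d^2)$ examples. Theorem 5 gives

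$$c_0n/\log n\le(D+C)\log_2p+o(n/\log n).$$

It remains to note that $n$ is of order $d\log p$ and that $d/\log\log p\to\infty$. □

## 6. DISCUSSION

With noiseless labels, one can check that a region is pure, remove it, and continue. This gives the exponent $\log k$ in [12]. With noisy leaves, a region where the regression function is constant can look like one where deviations cancel. Errors then grow by a constant factor from one block of leaves to the next, and time $p^d$ buys blocks of about $d^2$ leaves. Theorem 4 says that statistical queries can do no better.

Trade-offs between the degree and the size of sign-representing polynomials were previously used to design learners for noiseless lists and to bound particular methods [19, 20]. They also limit correlational queries [13], and hiding a dual polynomial among random coordinates is the idea of the pattern matrix method [21]. A link between correlational queries and heterogeneous label noise appears in [8]. What we add is that, for partitions with free cell values and one extra cell, these trade-offs govern all statistical query estimators. The design can be concealed inside the extra cell, and calibration against low-degree tests supplies the converse.

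The results have several limits. The model must be well specified, whereas the mixture of [5] satisfies an oracle inequality. Our estimator is not itself a tree, and its risk bound decreases like $N^{-1/2}$, up to logarithms, where the mixture's decreases like $N^{-1}$. The lower bounds concern small target risks, $k^{-d}/2$ in Theorem 4 and $k^{-C_0d^3}$ in Theorem 5, and we claim nothing about a fixed risk. The full range of the trade-off is proved for statistical queries only.

Within its range, Theorem 5 applies to any Monte Carlo approximation of the tree mixture, whatever its moves and annealing schedule. We do not know whether its condition $d^5\log k\lesssim k$ can be relaxed to the condition $d^3\log k\lesssim k$ of Theorem 4.
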